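\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,a4wide,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\operatorname{TV}}
\newtheorem{theo}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}

\begin{document}
\title{A short proof of the minimax lower bound for the regularity of latent volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bibinger (2024) gave the lower bound $n^{-1/2+2\alpha}/\log n$ for estimating the mean-square regularity $\alpha$ of a latent volatility from $n$ high-frequency prices. We prove this theorem in a few lines, with one coin toss in place of all likelihood calculations. The conclusion is stronger: under the hypothesis of the theorem, no two values of $\alpha$ can be told apart consistently. Two complements recover the bound for volatilities all of whose paths are rough, and in the auxiliary experiment of the original proof. We also give a short and complete proof of the other theorem of that article, Deheuvels' limit law for the maximal Gaussian spacing.
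\end{abstract}

\section{Introduction}

Volatility measures the risk of an asset, and it has to be inferred from prices. How well this can be done at a given time depends on the \emph{regularity} $\alpha$ of the volatility, so one would like to learn $\alpha$ from the prices too. \citet[Theorem 2]{B} showed that there are limits to this. If one only knows that the mean-square increments of the volatility at lag $s$ are of exact order $s^{2\alpha}$, then no estimator converges near $\alpha_0$ faster than
\begin{equation}\label{rate}
r_n=\frac{n^{-1/2+2\alpha_0}}{\log n}\,.
\end{equation}
His proof, the only one I know of, passes to an auxiliary sample from a normal scale mixture. It expands the mixture density in a power series, derives the asymptotics of a $\chi^2$-divergence, and concludes with a Kullback--Leibler bound.

These steps can all be omitted. The hypothesis concerns an expectation, so it is satisfied by a volatility which, according to one coin toss, is either constant or a shifted fractional Brownian motion. In the first case the prices do not depend on $\alpha$. This gives a lower bound of order one, and in particular the bound \eqref{rate}.

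We keep the numbering of the two theorems in \citet{B}. Section \ref{sec:2} fixes the model. Section \ref{sec:3} proves Theorem \ref{th1}, the limit law behind Bibinger's R\'enyi test for jumps, and is independent of the other sections. Section \ref{sec:4} states the main result, Theorem \ref{th2}, with two complements in which the volatility is not switched off. After an outlook, Section \ref{sec:6} contains the entire proof of Theorem \ref{th2}. The complements, which that proof does not use, are proved in Section \ref{sec:7}.

\section{Elements of the high-frequency model}\label{sec:2}

We observe a log-price $X$ at the times $j/n$, $0\le j\le n$. For lower bounds we may take the drift and the jumps to be zero, so that
\begin{equation}\label{price}
X_t=\int_0^t\sigma_s\,\mathrm dW_s\,,\qquad t\in[0,1]\,,
\end{equation}
with a standard Brownian motion $W$. The volatilities below are continuous and independent of $W$. We include them in the initial $\sigma$-field, so they are adapted and $W$ remains a Brownian motion. The hypotheses of \citet{B} on the volatility are the following.

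\begin{assump}\label{ass}
Almost surely $\inf_{t\in[0,1]}\sigma_t>0$, and with constants $0<c_\sigma\le C_\sigma$,
\begin{equation}\label{reg}
c_\sigma s^{2\alpha}\le\E\big[(\sigma_{t+s}-\sigma_t)^2\big]\le C_\sigma s^{2\alpha}\qquad\text{for all }s,t\ge0\,.
\end{equation}
\end{assump}

The parameter range is $0<\alpha\le1$. Indeed, cutting $[0,1]$ into $k$ equal parts and using the triangle inequality in $L^2$ gives $c_\sigma\le C_\sigma k^{2-2\alpha}$ for all $k$.

A \emph{fractional Brownian motion} $B^\alpha$ is a continuous centred Gaussian process with $B^\alpha_0=0$ and $\E[(B^\alpha_{t+s}-B^\alpha_t)^2]=s^{2\alpha}$. It exists for $0<\alpha<1$ \citep{MVN}. For $\alpha=1$, take $B^1_t=tZ$ with $Z\sim\mathcal N(0,1)$. Throughout, $K$ denotes a finite constant that does not depend on $n$ and may change from line to line.

\section{The maximal Gaussian spacing based on R\'enyi's representation}\label{sec:3}

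Theorem \ref{th1} below is due to \citet{D85}; see \citet{D86} for other distributions and \citet{Dev} for exponential samples. \citet{B} derives the joint limit of finitely many extreme spacings along three lemmas, and refers to Deheuvels for a rigorous proof of the full statement. According to the account of \citet{Y}, on which I rely for this comparison, Deheuvels uniformly approximates the spacings of the top $\lfloor(\log n)^3\rfloor$ observations. We need no such cut-off, since inequality \eqref{dom} controls all spacings at once. Splitting the sample by sign also appears in \citet{Y}, and the use of one infinite sequence of exponential spacings in \citet{H}.

Let $E_1,E_2,\dots$ be i.i.d.\ $\mathrm{Exp}(1)$, and put $S_j=\sum_{i=1}^jE_i/i$, $S_0=0$. The representation of \citet{Re} says that $(S_m-S_{j-1})_{1\le j\le m}$ is distributed as an $\mathrm{Exp}(1)$ sample of size $m$ in decreasing order. Let $Q$ be the inverse of $H(x)=-\log\P(|Z|>x)$, $x\ge0$. As $Q$ is increasing and maps $\mathrm{Exp}(1)$ to the law of $|Z|$, the variables
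\[
G_{m,j}=Q(S_m-S_{j-1})-Q(S_m-S_j)\,,\qquad 1\le j\le m\,,
\]
represent the spacings of a half-normal sample. The last one, $G_{m,m}$, is the distance from zero to the sample minimum.

\begin{lem}\label{lem}
Almost surely, as $m\to\infty$,
\[
\sqrt{2\log m}\,\max_{j<m}G_{m,j}\to M:=\max_{j\ge1}\frac{E_j}{j}\qquad\text{and}\qquad\sqrt{2\log m}\,G_{m,m}\to0\,.
\]
\end{lem}

\begin{proof}
With $\varphi$ and $\Phi$ the standard normal density and distribution function, $H'=\varphi/(1-\Phi)$ is continuous and positive on $[0,\infty)$, and $H'(x)\sim x$ as $x\to\infty$ by Mills' ratio. Hence $H(x)\sim x^2/2$ and $Q'(t)\sim(2t)^{-1/2}$. By continuity, $Q'(t)\le K(1+t)^{-1/2}$ for all $t\ge0$.

The series $\sum_i(E_i-1)/i$ has independent centred terms with summable variances, so it converges and $S_m\sim\log m$ almost surely. By Borel--Cantelli, almost surely $E_j\le2\log j$ for large $j$. Fix an outcome with these two properties.

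By the mean value theorem, $G_{m,j}=(E_j/j)\,Q'(t)$ for some $t\in[S_m-S_j,S_m]$. Thus $\sqrt{2S_m}\,G_{m,j}\to E_j/j$ for each fixed $j$. Since $S_m\le(1+S_j)(1+S_m-S_j)$, we also have
\begin{equation}\label{dom}
\sqrt{2S_m}\,G_{m,j}\le K\,\frac{E_j}{j}\sqrt{1+S_j}\qquad\text{for all }j\le m\,.
\end{equation}
The right-hand side is free of $m$ and tends to zero as $j\to\infty$. Both claims follow.
\end{proof}

\begin{theo}\label{th1}
Let $Z_{(1)}\le\dots\le Z_{(n)}$ be the order statistics of $n$ i.i.d.\ $\mathcal N(0,1)$ variables. For every $x\ge0$,
\[
\lim_{n\to\infty}\P\Big(\sqrt{2\log n}\,\max_{2\le j\le n}\big(Z_{(j)}-Z_{(j-1)}\big)\le x\Big)=\prod_{j=1}^\infty\big(1-e^{-jx}\big)^2\,.
\]
\end{theo}

\begin{proof}
Given the signs, the positive and the negative observations form, in absolute value, two independent half-normal samples. Let $(G',M')$ be an independent copy of $(G,M)$, and let $N$ count the heads among the first $n$ tosses of an independent fair coin. On the event $0<N<n$, the maximal spacing is represented by
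\[
\max\Big\{\max_{j<N}G_{N,j}\,,\ \max_{j<n-N}G'_{n-N,j}\,,\ G_{N,N}+G'_{n-N,n-N}\Big\}\,.
\]
Almost surely $N/n\to1/2$. By Lemma \ref{lem}, the displayed variable times $\sqrt{2\log n}$ therefore tends to $\max(M,M')$ almost surely. Finally, $\P(M\le x)=\prod_{j\ge1}(1-e^{-jx})$, which is continuous in $x$.
\end{proof}

\section{Can the regularity of volatility be estimated?}\label{sec:4}

If the volatility is driven by a fractional Brownian motion, its Hurst exponent can be estimated at the optimal rate $n^{-1/(4\alpha+2)}$. This was shown by \citet{Ro} for $\alpha>1/2$ and by \citet{C} in the rough case. Under Assumption \ref{ass} alone, the answer is negative.

\begin{theo}\label{th2}
Let $0<c_\sigma\le C_\sigma$ be arbitrary. For each $\alpha\in(0,1]$ there is a volatility satisfying Assumption \ref{ass}, not depending on $n$, such that the laws $\P_\alpha$ of the prices \eqref{price} obey
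\begin{equation}\label{main}
\inf_{\hat\alpha_n}\ \max_{\alpha\in\{\alpha_0,\alpha_1\}}\P_\alpha\Big(|\hat\alpha_n-\alpha|\ge\tfrac12|\alpha_1-\alpha_0|\Big)\ge\frac14
\end{equation}
for all $n$ and all $\alpha_0,\alpha_1\in(0,1]$. The infimum is over all estimators. In particular, for every $\delta>0$ and $n\ge2$ with $\alpha_0+\delta r_n\le1$,
\begin{equation}\label{orig}
\inf_{\hat\alpha_n}\ \max_{\alpha\in\{\alpha_0,\alpha_0+\delta r_n\}}\P_\alpha\Big(|\hat\alpha_n-\alpha|\ge\tfrac12\delta r_n\Big)\ge\frac14\,.
\end{equation}
\end{theo}

This contains Theorem 2 of \citet{B}, which asserts a positive limit inferior in \eqref{orig} for some $\delta$. If $\alpha_0\le1/4$, then $r_n\to0$ and \eqref{orig} applies for every $\delta$ and all large $n$. If $\alpha_0>1/4$, then $r_n\to\infty$ and $\alpha_0+\delta r_n$ leaves the parameter range. The content of that theorem is then that consistent estimation is impossible. This is \eqref{main} with a fixed $\alpha_1\ne\alpha_0$, and we see that it is true for $\alpha_0\le1/4$ as well.

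Two slips of notation in the original display are corrected in \eqref{orig}. It has $\alpha_0$ for the running parameter $\alpha$ under the maximum, and its threshold is the whole distance between the two points. Read literally, it would fail for a constant estimator. The form \eqref{orig} is what the two-point method used there provides, see \citet[Sections 2.2--2.4]{T}. One may equally keep the threshold $\delta r_n$ and take $\alpha_0+2\delta r_n$ as the second point.

The proof of Theorem \ref{th2} uses a volatility that is constant with probability $1/2$. The next result shows that the bound \eqref{rate} does not depend on allowing this.

\begin{prop}\label{p1}
Let $\alpha_0\in(0,1)$ and let $n$ be large. For each $\alpha\in[\alpha_0,\alpha_0+1/(2\log n)]$ there is a volatility satisfying Assumption \ref{ass} such that the law of $(X_{j/n})_{0\le j\le n}$ does not depend on $\alpha$. On $[0,1]$ the volatility is stationary, takes values in $[1,K]$, and all its paths have H\"older exponent exactly $\alpha$, with H\"older constant at most $K$. The constants $c_\sigma$, $C_\sigma$ and $K$ depend only on $\alpha_0$.
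\end{prop}

For $\alpha_0\le1/4$ we have $r_n\le1/\log n$. So \eqref{orig} holds for these volatilities too, with $\delta=1/2$ and the constant $1/2$ on the right.

The original proof works with the observations
\begin{equation}\label{aux}
Y_j=(1+n^{-\alpha}U_j)Z_j\,,\qquad1\le j\le n\,,
\end{equation}
where the $U_j$ are i.i.d., symmetric, have all moments, and are independent of the i.i.d.\ standard normal $Z_j$. These are the rescaled returns for the step volatility $1+n^{-\alpha}U_{\lceil nt\rceil}$. Its mean-square increment equals $2n^{-2\alpha}\E[U_1^2]$ at every lag $s\ge1/n$, so it does not itself satisfy \eqref{reg}. The experiment \eqref{aux} does explain the form of $r_n$, however, and it can be treated without a series expansion. We write $\TV$ for the total variation distance.

\begin{prop}\label{p2}
Let $P^n_\alpha$ be the law of the sample \eqref{aux}, and fix $\alpha_0>0$. Uniformly in $\alpha_1>\alpha_0$,
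\[
\TV\big(P^n_{\alpha_0},P^n_{\alpha_1}\big)\le K\,n^{1/2-2\alpha_0}\min\big\{1,(\alpha_1-\alpha_0)\log n\big\}+o(1)\,.
\]
\end{prop}

The two error events in \eqref{main} cover the sample space, so the larger error probability is at least $(1-\TV)/2$. For $\alpha_1=\alpha_0+\delta r_n$ the proposition gives $\TV\le K\delta+o(1)$, and hence \eqref{orig} in the experiment \eqref{aux} for small $\delta$ and large $n$. For $\alpha_0>1/4$ it gives $\TV\to0$.

\section{Outlook}

A positive result on estimating $\alpha$ needs a hypothesis that ties \eqref{reg} to the realized path. For a directly observed path, \citet{CD} use a two-sided pathwise condition and obtain a logarithmic error bound. In view of Proposition \ref{p1}, it is natural to ask whether $1/\log n$ is the minimax rate for a latent volatility under a condition of that kind. No upper bound is claimed here.

\section{Proof of Theorem 2}\label{sec:6}

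We use Le Cam's two-point argument. Meeting a moment condition through one component of a mixture is an old device in impossibility proofs, see \citet{BS}.

Let $W$, $B^\alpha$ and $\xi$ be independent, with $\P(\xi=0)=\P(\xi=1)=1/2$, and set
\[
\sigma_t=1+\sqrt{2c_\sigma}\;\xi\,\Big(B^\alpha_t-\min_{0\le u\le1}B^\alpha_u\Big)\,,\qquad t\ge0\,.
\]
Then $\sigma\ge1$ on $[0,1]$. The minimum cancels in increments, so $\E[(\sigma_{t+s}-\sigma_t)^2]=c_\sigma s^{2\alpha}$ for all $s,t\ge0$. Thus Assumption \ref{ass} holds.

On $\{\xi=0\}$ we have $X=W$. Therefore, for every $\alpha$ and every measurable set $A$ of price paths,
\[
\P_\alpha(A)\ge\P(\xi=0,\,W\in A)=\tfrac12\,\P(W\in A)\,.
\]
Given an estimator, let $A_i=\{|\hat\alpha_n-\alpha_i|\ge|\alpha_1-\alpha_0|/2\}$, $i=0,1$. By the triangle inequality, every path lies in $A_0$ or in $A_1$. Hence $\P(W\in A_i)\ge1/2$ for some $i$, and for this $i$ we get $\P_{\alpha_i}(A_i)\ge1/4$. This proves \eqref{main}, and the choice $\alpha_1=\alpha_0+\delta r_n$ gives \eqref{orig}.\qed

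\section{Proofs of Propositions \ref{p1} and \ref{p2}}\label{sec:7}

\begin{proof}[Proof of Proposition \ref{p1}]
Oscillations of $\sigma^2$ that integrate to zero between observation times are invisible. \citet{Rei} uses this with a single cosine to disprove an asymptotic equivalence. We use it with a Weierstrass series.

Put $m=\lceil\log_2n\rceil+1$, and take $n$ so large that $m\le2\log n$ and $1/\log n\le1-\alpha_0$. Let $\lambda_k=n2^{k-m}$, $k\ge0$, so that $\lambda_0\in(1/4,1/2]$. Set $a_k=2^{-k\alpha_0}$ for $k<m$ and $a_k=2^{-k\alpha}$ for $k\ge m$. Since $m(\alpha-\alpha_0)\le1$, we have $1\le2^{k\alpha}a_k\le2$. With $L=\sum_{k\ge0}2^{-k\alpha_0}$ and i.i.d.\ phases $\theta_k$, uniform on $[0,2\pi]$ and independent of $W$, define
\[
V_t=\sum_{k\ge0}a_k\cos(2\pi\lambda_kt+\theta_k)\,,\qquad\sigma_t=\sqrt{1+L+V_t}\,,\qquad t\in[0,1]\,.
\]
This process is stationary and $1\le\sigma_t^2\le1+2L$. Given the phases, the returns are independent centred normal variables with variances $\int_{(j-1)/n}^{j/n}\sigma_t^2\,\mathrm dt$. For $k\ge m$, the frequency $\lambda_k$ is a multiple of $n$, so the $k$th term contributes nothing to these integrals. The other terms are free of $\alpha$, and hence so is the law of the observations.

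To check the regularity, let $0<s\le1$. Splitting the following sum where $2^ks$ passes $1$, and using $\alpha_0\le\alpha\le(1+\alpha_0)/2$, we get
\[
|V_{t+s}-V_t|\le2\pi\sum_{k\ge0}2^{-k\alpha}\min(1,2^ks)\le Ks^\alpha\,.
\]
Choose $\ell\ge0$ with $\lambda_\ell s\in(1/4,1/2]$. Then $2^\ell s\le2$, and by independence of the phases,
\[
\E\big[(V_{t+s}-V_t)^2\big]=2\sum_{k\ge0}a_k^2\sin^2(\pi\lambda_ks)\ge a_\ell^2\ge s^{2\alpha}/4\,.
\]
Up to constants both bounds pass to $\sigma$, since $\sigma_{t+s}-\sigma_t=(V_{t+s}-V_t)/(\sigma_{t+s}+\sigma_t)$.

The terms of $V$ with $k<m$ are smooth. Those with $k\ge m$ sum to a $1$-periodic function whose Fourier coefficient at $\lambda_k$ has modulus $2^{-k\alpha}/2$. If a path of $\sigma$ were $\beta$-H\"older with $\alpha<\beta\le1$, these coefficients would be $O(2^{-k\beta})$. So the exponent is exactly $\alpha$.

Finally, to obtain \eqref{reg} beyond the observation period, set $\sigma_{1+u}=\sigma_1+B^\alpha_u$ with an independent $B^\alpha$. For an interval that the point $1$ cuts into lengths $u$ and $s-u$, the two mean-square increments add, and $s^{2\alpha}/4\le u^{2\alpha}+(s-u)^{2\alpha}\le2s^{2\alpha}$.
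\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Put $h_i=n^{-\alpha_i}$. Replace $U_j$ by zero whenever $h_0|U_j|>1/10$. This changes either law by at most $n\P(h_0|U_1|>1/10)$ in total variation, which is $o(1)$ because all moments exist. The truncated variable $U$ is still centred, and $\E[U^2]\le\E[U_1^2]$.

Let $\varphi_v$ be the density of $\mathcal N(0,v^2)$, and put $g(x)=\max_{|v-1|\le1/10}|\partial_v^2\varphi_v(x)|$. For $0\le h\le h_0$, the density $p_h=\E[\varphi_{1+hU}]$ satisfies
\[
|\partial_hp_h|=\Big|\E\Big[U\big(\partial_v\varphi_v|_{v=1+hU}-\partial_v\varphi_v|_{v=1}\big)\Big]\Big|\le h\,\E[U^2]\,g\,,
\]
whence $|p_{h_0}-p_{h_1}|\le K(h_0^2-h_1^2)\,g$. Moreover $g(x)\le K(1+x^4)e^{-x^2/2.42}$ and $p_{h_1}(x)\ge e^{-x^2/1.62}/3$. As $2/2.42>1/1.62$, it follows that $\int g^2/p_{h_1}\le K$.

The Kullback--Leibler divergence is additive over products and satisfies $2\TV^2\le\mathrm{KL}\le\chi^2$ \citep[Lemmas 2.5 and 2.7]{T}. For the truncated samples this gives
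\[
2\TV^2\le n\int\frac{(p_{h_0}-p_{h_1})^2}{p_{h_1}}\le Kn\,(h_0^2-h_1^2)^2\,.
\]
The claim follows from $h_0^2-h_1^2\le n^{-2\alpha_0}\min\{1,2(\alpha_1-\alpha_0)\log n\}$.
\end{proof}

\end{document}
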